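# ASSOCIATIVE WAYS TO REDISTRIBUTE CONFLICT IN DEMPSTER-SHAFER FORMALISM, AND WHAT THEY COST

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monte-Carlo methods compute beliefs quickly under Smets's and Yager's combination rules but, unless RP = NP, not under Dempster's. However, Smets's rule leaves mass on the contradiction, and Yager's rule is not associative. Is some other treatment of conflict free from all three defects? We consider all rules that accept arbitrary pieces of knowledge (categorical ones included), leave no mass on the contradiction, and multiply masses as usual when there is no conflict.

For propositional statements with an unlimited supply of variables, the answer is no. Suppose that the order of combination can change beliefs by at most $d<1$. Then computing beliefs with precision $\epsilon<(1-d)/2$ takes exponentially many calls of a black-box inference engine for conjunctions. Unless RP = NP, it takes superpolynomial time even when all statements are literals. Moreover, an associative rule that introduces no new variables must be Dempster's rule.

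On finite frames there are many more associative rules. We find all those that are continuous and depend neither on the names of the alternatives nor on the frame that contains them. They correspond, up to scaling, to nonzero pairs consisting of a number $c\ge0$ and a finite measure on $[0,1]$. One of them gives the conflict to single alternatives in proportion to their plausibility. When the frame is listed in the input, this rule has a linear-time Monte-Carlo algorithm.

**Keywords:** Dempster-Shafer formalism, combination rules, conflict, associativity, Monte-Carlo methods.

## 1. FORMULATION OF THE PROBLEM

**Three rules in brief.** A *piece of knowledge* (Shafer, 1976) is a finite set of consistent statements $E$ with positive masses $m(E)$ that add up to 1. The *belief* $bel(Q)$ is the total mass of the statements that imply $Q$. To combine two pieces, one forms the conjunctions $E\&F$ with masses $m_1(E)m_2(F)$. The mass that falls on inconsistent conjunctions is the *conflict*. Dempster's rule discards it and rescales the rest. Smets (1988) leaves it on the false statement $f$. Yager (1987) moves it to the true statement $t$.

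**Each rule has a defect.** Exact computation with Dempster's rule is #P-complete (Orponen, 1990). Kreinovich, Bernat, Borrett, Mariscal and Villa (1994) allowed a small error, a small probability of failure, and calls of an inference engine. They showed that Smets's and Yager's rules then become feasible, while Dempster's does not unless RP = NP.

The two feasible rules have other drawbacks. Smets's rule produces belief in a contradiction. Yager's rule is not associative, so a combined piece cannot stand in for the pieces from which it came.

The same authors pointed out that the infeasible rule is also the one criticized by Zadeh (1984). In that example, one witness gives 0.99 to Peter and 0.01 to Paul, another gives 0.99 to Mary and 0.01 to Paul, and Dempster's rule becomes certain of Paul.

**Is there a fourth rule?** Can conflict be returned to consistent statements in a way that is both associative and feasible? And is it an accident that infeasibility comes together with Zadeh's example? We show that, for propositional statements, associativity forces Zadeh's conclusion, and the general form of this conclusion forces infeasibility.

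**What is known.** Many treatments of conflict have been proposed (Dubois and Prade, 1988; Inagaki, 1991; Lefevre et al., 2002; see the survey by Smets, 2007). Their associativity has been examined rule by rule or family by family. Smets (1997) classified a family of associative rules that are linear in each argument and may leave mass on $f$.

Axiomatic derivations of Dempster's rule typically postulate a general form for the combined masses (Dubois and Prade, 1986) or a rule of conditioning (Smets, 1990; Klawonn and Schwecke, 1992). Our hypotheses are complementary: we take the conflict-free case for granted and assume no formula for the rest.

On the algorithmic side, sampling handles Dempster's rule when the conflict is bounded away from 1 (Wilson, 1991) or when the alternatives are listed (Moral and Wilson, 1996). We know of no earlier lower bound that covers all associative treatments of conflict.

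**Plan of the paper.** Section 2 contains the negative answer. Section 3 derives Dempster's rule from associativity and one further condition. Section 4 classifies the continuous neutral associative rules on finite frames, and Section 5 gives an algorithm for one of them. The proofs are collected in Section 6.

## 2. ASSOCIATIVE RULES FOR PROPOSITIONAL STATEMENTS ARE INFEASIBLE

**Knowledge bases: definition.** In this section and the next, statements and queries are formulas over an infinite list of propositional variables. Equivalent formulas are identified.

We write a piece as a formal sum $m=\sum m(E)E$ of consistent statements. A consistent statement also denotes the *categorical* piece that gives it mass 1. Sums are multiplied term by term, with $E\cdot F=E\&F$ if this conjunction is consistent and $E\cdot F=0$ otherwise. The sum of the coefficients of $x$ is denoted by $|x|$. Two pieces are *conflict-free* if $|m_1m_2|=1$.

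A *knowledge base* is a list $m_1,\dots,m_k$ of pieces. Its *product* is $x=m_1\cdots m_k$. The base is *contradictory* if $x=0$. Otherwise Dempster's rule gives $x/|x|$.

**Rules: definition.** A *rule* assigns a piece $m_1\oplus m_2$ to every ordered pair of pieces, in such a way that
$$m_1\oplus m_2=m_1m_2\quad\text{whenever } m_1,m_2 \text{ are conflict-free.}$$
A rule is *associative* if, for every non-contradictory base, all placements of parentheses give the same piece. Dempster's rule, completed in any way on contradictory pairs, is an associative rule.

A *way of combining* a base is a choice of order and of parentheses. The *order dependence* $d\in[0,1]$ of a rule is the supremum of $|bel(Q)-bel'(Q)|$ over all non-contradictory bases, all pairs of ways of combining them, and all queries.

*Comment.* For a rule that is left undefined on contradictory pairs, it is enough to require that $(m_1\oplus m_2)\oplus m_3$ and $m_1\oplus(m_2\oplus m_3)$ be defined and equal for non-contradictory triples. Indeed, take for $m_3$ a statement of the product of a whole base. This shows that combining two neighbours never makes the base contradictory, so parentheses can be moved as usual.

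Let $C_i$ be the disjunction of the statements of $m_i$. The *common ground* of the base is $H=C_1\&\dots\&C_k$. In Zadeh's example, $H$ says that Paul is the murderer.

**THEOREM 1.** *(a) An associative rule has $d=0$.*

*(b) For any rule, every way of combining a non-contradictory base gives $bel(H)\ge1-d$.*

*Comment.* So every associative rule is certain of Paul.

**Algorithms: definition.** A probabilistic algorithm *computes beliefs with precision $\epsilon$ and reliability $1-p_0$* if, for every non-contradictory base and every query, its output is within $\epsilon$ of $bel(Q)$ with probability at least $1-p_0$. Here the pieces are combined from left to right; any other fixed way would do.

In the *black-box model*, which follows Kreinovich et al. (1994), the algorithm sees the masses but only the names of the statements and of the query. In one *call* it asks whether a conjunction of named statements implies $Q$, or $f$, or another such conjunction. The inference engine answers correctly.

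**THEOREM 2.** *Let a rule have order dependence $d$, and let $\epsilon<(1-d)/2$ and $p_0<1/2$. For every $k\ge2$, a black-box algorithm with precision $\epsilon$ and reliability $1-p_0$ makes, in the worst case, at least $(1-2p_0)2^k$ calls on bases of $k$ two-statement pieces.*

**THEOREM 3.** *Let $d,\epsilon,p_0$ be as in Theorem 2. If $RP\ne NP$, then no polynomial-time algorithm has precision $\epsilon$ and reliability $1-p_0$. This holds even when the statements are explicitly given literals and the queries are conjunctions of literals.*

*Comments.* 1. Approximate associativity therefore does not help. A rule for which polynomially many calls suffice at every fixed precision has the largest possible order dependence, $d=1$.

2. Four requirements are involved: feasibility, associativity, absence of mass on $f$, and the product formula for conflict-free pieces. Any three can be met.

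- Dempster's rule lacks only the first.
- Yager's rule lacks only the second. To simulate it from left to right, draw one statement from each piece and reset the running conjunction to $t$ whenever it becomes inconsistent.
- Smets's rule lacks only the third.
- The disjunctive rule, for which $bel(Q)=\prod_i bel_i(Q)$, lacks only the fourth.

3. Some restriction on the engine is necessary. An engine that decides arbitrary propositional formulas is an NP oracle. With it, Dempster's beliefs can be estimated by approximate counting (Stockmeyer, 1985).

## 3. AN ASSOCIATIVE RULE THAT INTRODUCES NO NEW VARIABLES IS DEMPSTER'S RULE

**Definition.** A rule *introduces no new variables* if, for non-contradictory pairs, the statements of $m_1\oplus m_2$ depend only on variables on which some statement of $m_1$ or $m_2$ depends.

This holds for every rule whose output consists of Boolean combinations of its input statements.

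**THEOREM 4.** *An associative rule that introduces no new variables coincides with Dempster's rule on all non-contradictory bases.*

*Comments.* 1. We assume no commutativity, continuity, or rule of conditioning.

2. The condition on variables cannot be dropped. Fix a variable $B$ and put $g_\lambda=\lambda t+(\lambda^2-\lambda)B$, so that $g_\lambda g_\mu=g_{\lambda\mu}$. Let $m_1\oplus m_2=m_1m_2g_\lambda$, with the unique $\lambda\ge1$ that makes the total mass 1. This rule is associative, and it counts every conflict as evidence for $B$. Theorems 1–3 still apply to it.

3. Our proofs use categorical pieces. They leave open the case of rules defined *only* for pieces with $m(t)>0$.

## 4. FINITE FRAMES: ALL CONTINUOUS NEUTRAL ASSOCIATIVE RULES

**Why the answer changes.** A new variable splits every consistent statement in two. If we reason about indivisible alternatives, such as suspects, this is impossible. A rule can then make use of the number $\#A$ of alternatives in a statement $A$.

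**Definitions.** Fix an infinite set of *alternatives*. Consistent statements are now its finite nonempty subsets, and $\&$ is intersection. A *frame* is a finite set $\Theta$ of alternatives. A sum is *on* $\Theta$ if all its statements are subsets of $\Theta$. Rules and associativity are defined as before. In particular, the result depends only on the two pieces, and not on the frame in which we place them.

A rule is *neutral* if, on non-contradictory pairs, it commutes with all permutations of the alternatives. It is *continuous* if, on each frame, every mass of $m_1\oplus m_2$ is a continuous function of the non-contradictory pair $(m_1,m_2)$.

The *commonality* of a sum $x$ is $q_x(A)=\sum_{E\supseteq A}x(E)$, for $A\neq\emptyset$. It determines $x$, and $q_{xy}=q_xq_y$. Put
$$x^\circ=\sum_\theta q_x(\{\theta\})\,\{\theta\}.$$
We call $x$ *Bayesian* if all its statements are single alternatives. We call $x$ a *subpiece* if $x\ge0$ and $0<|x|\le1$.

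**Description of the rules.** Take a number $c\ge0$ and a finite nonnegative measure $\nu$ on $[0,1]$, not both zero. With $0^0=1$, define
$$v_1=c,\qquad v_j-v_{j+1}=\int s^{j-1}\,d\nu(s)\quad(j\ge1).\tag{1}$$
For a subpiece $x$ and $\tau\ge0$, define $x_\tau$ by
$$q_{x_\tau}(A)=q_x(A)\exp(\tau v_{\#A}).$$

- If $c>0$ or $|x^\circ|>1$, there is exactly one $\tau\ge0$ with $|x_\tau|=1$. Put $R_v(x)=x_\tau$.
- Otherwise put $R_v(x)=x^\circ/|x^\circ|$.

The *$(c,\nu)$-rule* is $m_1\oplus m_2=R_v(m_1m_2)$.

**THEOREM 5.** *A rule is associative, neutral and continuous if and only if it coincides, on non-contradictory pairs, with some $(c,\nu)$-rule. Two pairs $(c,\nu)$ give the same rule if and only if they differ by a common positive factor.*

*Comments.* 1. Dempster's rule is the case $\nu=0$.

2. For all these rules, the plausibilities of single alternatives multiply, up to a common factor. All of them agree with Dempster's rule when one of the pieces is Bayesian.

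3. All of them give $bel(H)=1$. The proof of Theorem 3 needs nothing more. So they remain infeasible, unless RP = NP, when the frame is the set of all truth assignments and is described only implicitly.

## 5. A LINEAR-TIME ASSOCIATIVE RULE FOR LISTED ALTERNATIVES

Let $c=1$, and let $\nu$ be the unit mass at 0. Then $v=(1,0,0,\dots)$, and a base with product $x$ combines to
$$x+(1-|x|)\,\pi,\qquad \pi=x^\circ/|x^\circ|.\tag{2}$$
The consistent conjunctions keep their masses, and the conflict goes to single alternatives in proportion to their plausibility. The distribution $\pi$ is the familiar plausibility transform (Cobb and Shenoy, 2006). We have not seen the associativity of (2) noted before.

**Example.** On the frame $\{a,b\}$, let two witnesses support $\{a\}$ and one support $\{b\}$. Each does so with mass $1/2$ and leaves the rest on $\{a,b\}$. In every order, rule (2) gives masses $5/8,\,1/4,\,1/8$ to $\{a\},\{b\},\{a,b\}$. Dempster's rule gives $3/5,\,1/5,\,1/5$.

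**THEOREM 6.** *Let the statements and the query be given as bit vectors over a listed frame. Count an arithmetic operation or a call of a random number generator as one step. Then, for all fixed $\epsilon,p_0\in(0,1)$, beliefs under rule (2) can be computed in linear time with precision $\epsilon$ and reliability $1-p_0$.*

**Description of the algorithm.** Compute $\pi(Q)$ from $q_x(\{\theta\})=\prod_iq_{m_i}(\{\theta\})$. Then make $N=\lceil\ln(2/p_0)/(2\epsilon^2)\rceil$ independent trials. In each trial, draw one statement from each piece, independently and according to the masses, and intersect them. Score $\pi(Q)$ if the intersection is empty, 1 if it is a nonempty subset of $Q$, and 0 otherwise. Return the average score.

**Parallel computation.** The trials can run on $N$ processors, each of which reports one of three outcomes. No trial is rejected, however large the conflict.

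*Comment.* On a listed frame Dempster's rule is feasible too, by importance sampling (Moral and Wilson, 1996). Rule (2) needs only the plain samples used for Smets's rule.

## 6. PROOFS

*Comment.* Representing conflict by an extra alternative, as in Lemma 1, is an old device (see Haenni, 2002, and Smets, 2007). Step 2 in the proof of Theorem 5 adapts the usual construction of a one-parameter subgroup.

**LEMMA 1.** *In either setting, an associative rule gives the same result on any two non-contradictory bases with the same product $x$. Denote this result by $R(x)$. Then $R(m)=m$ for every piece $m$, and $R(xy)=R(x)\oplus R(y)$ for products $x,y$ with $xy\ne0$.*

**Proof.** Write $[m_1,\dots,m_k]$ for the result of a non-contradictory base. Replacing two adjacent conflict-free pieces by their product changes neither the product of the base nor its result. Hence such neighbours may be interchanged, and a categorical piece may be duplicated or merged with an adjacent copy.

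Suppose first that all statements of the base imply a statement $A$, and that some consistent $Y$ is inconsistent with $A$. Put
$$m_i^+=\sum m_i(E)(E\vee Y),\qquad x^+=\sum x(E)(E\vee Y)+(1-|x|)Y.$$
The pair $m_i^+,A$ is conflict-free and has product $m_i$. The pieces $m_i^+$ multiply without conflict, and their product is $x^+$. Therefore
$$[m_1,\dots,m_k]=[m_1^+,A,\dots,m_k^+,A]=[m_1^+,\dots,m_k^+,A]=x^+\oplus A.\tag{3}$$

Now take two bases with product $x$ and results $z,z'$. In the setting of Section 4, let $A$ be a frame containing all their statements, and let $Y$ consist of one further alternative. Then (3) gives $z=z'$.

In the propositional setting, take a variable $P$ that occurs in neither base and in neither result. It is conflict-free with all these pieces. Hence
$$zP=z\oplus P=[m_1,\dots,m_k,P]=[m_1P,\dots,m_kP].$$
By (3), with $A=P$ and $Y=\neg P$, this equals $(xP)^+\oplus P$. The same holds for $z'P$. Since $P$ is new, $zP=z'P$ implies $z=z'$.

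The last two assertions follow by taking a one-piece base and by concatenating two bases. Q.E.D.

**Proof of Theorem 1.** The product does not depend on the order of the pieces, so Lemma 1 gives (a).

For (b), let $z$ be the result of some way of combining the base. Take a variable $P$ that occurs neither in the base nor in $z$. Add the categorical pieces $D_i=C_i\vee P$ to the base. Since $m_iD_i=m_i$, the enlarged base is not contradictory. We combine it in two ways.

First, combine each $m_i$ with $D_i$, which gives $m_i$, and then proceed as before. The result is $z$. Since $P$ is new, its belief in $H\vee P$ equals its belief in $H$.

Second, combine the $m_i$ into $z$, and combine the $D_i$, without conflict, into $H\vee P$. These two pieces are conflict-free, so the final result is $z\cdot(H\vee P)$. Its belief in $H\vee P$ is 1.

Thus $1-bel(H)\le d$. Q.E.D.

**Proof of Theorem 2.** Take variables $X_1,\dots,X_k,W_1,\dots,W_k$, and put $W=W_1\&\dots\&W_k$. For $a\in\{0,1\}^k$, let the $i$th piece give mass $1/2$ to each of the statements
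$$E_i^b=(X_i=b)\ \&\ W_i\ \&\ (\neg W\vee X=a),\qquad b=0,1.$$
A *full* conjunction $E_1^{b_1}\&\dots\&E_k^{b_k}$ is consistent exactly when $(b_1,\dots,b_k)=a$. So the base is not contradictory. Its common ground is $W\&(X=a)$.

Take a variable $P$ that occurs in none of these $2^k$ bases and in none of their results. Let the query be either $Q_0=P$ or $Q_1=P\vee W$. Then $bel(Q_0)=0$, while $bel(Q_1)\ge1-d>2\epsilon$ by Theorem 1. So no output is correct for both queries. The visible input is the same in all cases.

Consider a call whose premise is a conjunction $S$.

- If $S$ contains both $E_i^0$ and $E_i^1$ for some $i$, or is a full conjunction other than $a$, then $S$ is inconsistent and implies everything.
- Suppose that $S$ contains no such pair and misses some index. Set the $X_i$ as $S$ requires, make $W_i$ true exactly for the indices in $S$, and make $P$ false. This assignment satisfies $S$. It falsifies both queries and every named statement not in $S$. So, among the allowed conclusions, $S$ implies only its own subconjunctions.

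Hence, unless $S$ is the full conjunction $a$, the answer is a default one that depends neither on $a$ nor on the query.

Suppose that the algorithm always makes at most $N<2^k$ calls. Fix its random choices and give it the default answers. Its first $N$ calls test at most $N$ values of $a$. For every other $a$, this is its true run on both queries, so it errs on at least one of them. Averaging over $a$, the query and the random choices gives $p_0\ge\frac12(1-N2^{-k})$. Q.E.D.

**Proof of Theorem 3.** We use the theorem of Valiant and Vazirani (1986): if a probabilistic polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every CNF formula that has exactly one, then RP = NP.

Take such a formula, with solution $a$. For each clause, form a piece that gives equal masses to its literals. This base is not contradictory, and its common ground is the formula itself.

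A *prefix* of length $j$ is a conjunction that fixes the first $j$ variables. By Theorem 1, every prefix of $a$ has belief at least $1-d$. A consistent statement implies at most one prefix of each length. So the beliefs of the prefixes of a given length add up to at most 1.

Fix a rational $\rho$ with $\epsilon<\rho<1-d-\epsilon$. Start with the empty prefix. At each stage, extend every kept prefix in both ways, estimate the beliefs, and keep the prefixes whose estimate is at least $\rho$. Give up if more than $1/(\rho-\epsilon)$ are kept.

If all estimates have precision $\epsilon$, we never give up and never discard a prefix of $a$. Only linearly many estimates are needed. By taking medians of repeated runs, we can make all of them accurate with probability at least $1/2$. Testing the final assignments then finds $a$. Q.E.D.

**Proof of Theorem 4.** Let the base have product $x\neq0$ and result $z$. Put $\hat x=x/|x|$. Take a variable $P$ that occurs neither in the base nor in $z$, and let
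$$b=|x|\,P+(1-|x|)\,\neg P.$$
The statements of $b\oplus P$ depend only on $P$, and by Theorem 1 they all imply $P$. Hence $b\oplus P=P$.

The bases $(m_1,\dots,m_k,P)$ and $(\hat x,b,P)$ both have product $xP$. By Lemma 1,
$$zP=z\oplus P=\hat x\oplus(b\oplus P)=\hat x\oplus P=\hat xP.$$
So $z=\hat x$. Q.E.D.

**Preparation for Theorem 5.** Fix a frame $\Theta$ with $n\ge2$ alternatives. The real sums on $\Theta$ form a commutative algebra with unit $\Theta$. The map $x\mapsto q_x$ identifies it with the algebra of functions on the nonempty subsets of $\Theta$. Its inverse is
$$x(E)=\sum_{E\subseteq A\subseteq\Theta}(-1)^{\#A-\#E}q_x(A).$$
For $v=(v_1,\dots,v_n)$, let $V$ be the sum with commonality $v_{\#A}$, and put $e_\tau=\exp(\tau V)$. Then $x_\tau=xe_\tau$. Call $v$ *admissible* if $v\ne0$ and $e_\tau\ge0$ for all $\tau\ge0$.

**LEMMA 2.** *In (a)–(c), let $v$ be admissible and let $x$ be a subpiece on $\Theta$.*

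*(a) We have $v_1\ge\dots\ge v_n$. If $v_1=v_2$, then all $v_j$ are equal.*

*(b) If $v_1>0$, then $|x_\tau|$ is strictly increasing, and $|x_\tau|\ge e^{\tau v_1}|x|$.*

*(c) If $v_1=0$, then $(x_\tau)^\circ=x^\circ$, and $x_\tau\to x^\circ$ as $\tau\to\infty$. Either $x$ is Bayesian and $x_\tau=x$, or $|x_\tau|$ is strictly increasing.*

*(d) For an infinite sequence with $(v_1,v_2)\ne0$, all initial segments of length at least 2 are admissible if and only if the differences $v_j-v_{j+1}$ have the form (1).*

**Proof.** (a) The commonality of a nonnegative sum cannot increase as $A$ grows. If $v_1=v_2$, then no statement of $e_\tau$ contains one alternative and misses another. So $e_\tau$ is a multiple of $\Theta$.

(b) For $\theta\in E$ we have $|Ee_\tau|\ge q_{e_\tau}(\{\theta\})=e^{\tau v_1}$. Hence $|x_{\sigma+\tau}|\ge e^{\tau v_1}|x_\sigma|$.

(c) By (a), $v_j<0$ for $j\ge2$, which gives the first assertions. By the last inequality, $|x_\tau|$ is nondecreasing. It is analytic in $\tau$, so it is either constant or strictly increasing. Its limit is $|x^\circ|=\sum_E(\#E)\,x(E)$, which equals $|x|$ only for Bayesian $x$.

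(d) If $e_\tau\ge0$ for all $\tau\ge0$, then differentiating at 0 gives $V(E)\ge0$ for $E\ne\Theta$. Conversely, these inequalities give $V+M\Theta\ge0$ for large $M$, and so $e_\tau=e^{-\tau M}\exp(\tau(V+M\Theta))\ge0$. If $\#E=j$ and $n=j+l+1$, then
$$V(E)=\sum_{i=0}^{l}(-1)^i\binom li(v_{j+i}-v_{j+i+1}).$$
It remains to apply the theorem of Hausdorff (1921). It says that a sequence $a_0,a_1,\dots$ has the form $a_j=\int s^j\,d\nu$, for a finite nonnegative measure $\nu$ on $[0,1]$, if and only if $\sum_i(-1)^i\binom li a_{j+i}\ge0$ for all $j,l\ge0$. The measure is then unique. Q.E.D.

**Proof of Theorem 5: sufficiency.** By Lemma 2, $R_v$ is well defined and leaves pieces unchanged. So it defines a rule, and this rule is clearly neutral.

Let $x,y$ be subpieces with $xy\ne0$. Since $R_v(x)^\circ$ is a positive multiple of $x^\circ$, we have $R_v(x)y\ne0$. We claim that
$$R_v(R_v(x)y)=R_v(xy).$$
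If $R_v(x)=x_\tau$, then $R_v(x)y=(xy)_\tau$, and the claim follows from Lemma 2(b,c). Otherwise $c=0$ and $|(xy)^\circ|\le|x^\circ|\le1$, and both sides equal $(xy)^\circ/|(xy)^\circ|$. By induction, every placement of parentheses gives $R_v$ of the product. So the rule is associative.

For continuity, let subpieces $x^{(i)}$ on one frame tend to a subpiece $x$. By compactness, it suffices to show that every limit point of $R_v(x^{(i)})$ is $R_v(x)$. Passing to a subsequence, we may assume that one case of the definition applies throughout.

In the second case the claim is clear. In the first, $R_v(x^{(i)})=x^{(i)}e_{\tau_i}$, and we may assume that $\tau_i\to\tau\in[0,\infty]$. If $\tau<\infty$, the limit is $x_\tau$ and has mass 1, so it is $R_v(x)$. If $\tau=\infty$, then $c=0$ by Lemma 2(b). The limit is then $x^\circ$ and has mass 1, so it is again $R_v(x)$.

**Proof of Theorem 5: necessity.** Let the rule be associative, neutral and continuous. Until Step 6 we work on one frame $\Theta$ with $n\ge2$ alternatives.

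*Step 1. Properties of $R$.* Every subpiece $x$ on $\Theta$ is the product of $x^+$ and $\Theta$, where $Y$ is one further alternative. So $R(x)=x^+\oplus\Theta$ is defined for all subpieces, is continuous, and commutes with permutations.

If $x$ is on some frame, then $R(x)$ is on the same frame. Otherwise, by symmetry, infinitely many alternatives would occur in $R(x)$.

Write $x\sim x'$ if $R(x)=R(x')$. Then $x\sim R(x)$. By Lemma 1, for every subpiece $y$,
$$x\sim x'\ \Longrightarrow\ xy\sim x'y,\quad\text{provided that both products are nonzero.}\tag{4}$$

*Step 2. There is an admissible $v$ such that, for all subpieces $x$,*
$$x\sim x_\tau\quad\text{whenever } |x_\sigma|<1 \text{ for all } 0\le\sigma<\tau.\tag{5}$$

For $s>0$, put $g_s=e^sR(e^{-s}\Theta)$. This sum is nonnegative and symmetric, has mass $e^s$, and tends to $\Theta$ as $s\to0$. So for small $s$ its commonality is positive. Its logarithm $\ell_s$ is nonzero, depends only on $\#A$, and tends to 0. Multiplying $e^{-s}\Theta\sim R(e^{-s}\Theta)$ by $e^sx$, we get
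$$x\sim xg_s\quad\text{whenever } |x|\le e^{-s}.\tag{6}$$

Choose a sequence $s\to0$ along which $\ell_s/\|\ell_s\|$ has a limit $v$. Along it, $g_s^{\lfloor\sigma/\|\ell_s\|\rfloor}\to e_\sigma$, uniformly for bounded $\sigma$. Hence $v$ is admissible.

Under the hypothesis of (5), take $\tau'<\tau$. The masses $|x_\sigma|$ for $\sigma\le\tau'$ are bounded away from 1. So for small $s$ in our sequence we may apply (6) repeatedly, $\lfloor\tau'/\|\ell_s\|\rfloor$ times. By continuity, $x\sim x_{\tau'}$. Letting $\tau'\to\tau$ proves (5).

*Step 3. We have $v_1\ge0$.* Suppose that $v_1<0$.

If $v_2=v_1$, then $v$ is constant, and (5) shows that $R(\lambda\Theta)$ does not depend on $\lambda\in(0,1)$. By continuity it equals $\Theta$. Then $\ell_s=s>0$, contrary to $v_1<0$. Thus $\gamma=v_2/v_1>1$.

Consider symmetric sums on a two-element subframe. Such a sum is described by its commonality $\alpha$ on each single alternative and its commonality $\beta$ on the pair. It is nonnegative when $0\le\beta\le\alpha$, and its mass is $2\alpha-\beta$. The quantity $J=\beta/\alpha^\gamma$ is multiplicative. Passing from $x$ to $x_\tau$ preserves $J$ and decreases $\alpha$. We claim that
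$$J(R(x))=J(x)\quad\text{if } \alpha<1/2 \text{ and } J(x)\le1.\tag{7}$$

Indeed, the sums $(a,J(x)a^\gamma)$ with $\alpha\le a\le1$ are nonnegative. Their mass is less than 1 at $a=\alpha$ and at least 1 at $a=1$. Let $a_1$ be the first point where the mass is 1. By (5), all these sums with $a<a_1$ are equivalent to $x$. By continuity, $R(x)$ is the sum at $a_1$. This proves (7).

A symmetric piece has $\alpha\ge1/2$ and $\beta\le1$, so it has $J\le2^\gamma$. Take $x=(\alpha,\alpha)$ with $\alpha$ so small that $J(x)>2^\gamma\ge J(R(x))$. Take $y=(1/4,\beta)$ with $0<J(y)\le1/J(x)$. By (4), $xy\sim R(x)y$, and (7) applies to both sums. Hence $J(x)J(y)=J(R(x))J(y)$, a contradiction.

*Step 4. Reduction to Bayesian subpieces.* If $v_1>0$ or $|x^\circ|>1$, then (5) and Lemma 2 give $R(x)=R_v(x)$. If $v_1=0$ and $|x^\circ|\le1$, then they give $x\sim x^\circ$, by letting $\tau\to\infty$.

*Step 5. If $v_1=0$, then $R(b)=b/|b|$ for every Bayesian subpiece $b$.*

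We first show that $R(b)$ is Bayesian. Fix a Bayesian piece $p$, and put $\varphi(\lambda)=|R(\lambda p)^\circ|$ for $0<\lambda\le1$. This function is continuous and at least 1, and $\varphi(1)=1$.

Let $\mu<1$ and $\mu\varphi(\lambda)>1$. By (4), $\mu\lambda p\sim\mu R(\lambda p)$. Applying Step 4 and Lemma 2(c) to the right-hand side gives $\varphi(\mu\lambda)=\mu\varphi(\lambda)$. So wherever $\varphi>1$, the function is smaller immediately to the left.

Suppose that $\varphi(\lambda_0)>1$. Let $\lambda_1>\lambda_0$ be the first point where $\varphi$ equals $(1+\varphi(\lambda_0))/2$. Immediately to the left of $\lambda_1$ the function is larger, a contradiction. So $\varphi\equiv1$, which means that $R(\lambda p)$ is Bayesian.

Let $u$ be the uniform Bayesian piece on $\Theta$. By symmetry, $R(\lambda u)=u$. Multiplying by a Bayesian piece $p$ gives
$$\lambda p/n\sim p/n\qquad(0<\lambda\le1).\tag{8}$$

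Now regard Bayesian sums as functions on $\Theta$; they multiply pointwise. Let $b$ be positive everywhere, and put $h=R(b)/b$, so that $b\sim bh$. For each $j\ge0$, multiplying by $\eta h^j/b$ shows that $\eta h^j\sim\eta h^{j+1}$ for all small $\eta>0$. Since $h^0$ is a multiple of $u$, it follows that $R(\eta h^j)=u$ for small $\eta$.

By (8), $R(p_j/n)=u$, where $p_j=h^j/|h^j|$. As $j\to\infty$, $p_j$ tends to the uniform piece on the set where $h$ is largest. By continuity and Step 1, $u$ is on this set. So $h$ is constant, and $R(b)=b/|b|$. Continuity extends this to all $b$.

*Step 6. One sequence serves for all frames.* We have shown that, on each frame, $R=R_v$ for an admissible vector $v$ with $v_1\ge0$. By Lemma 2(a), $(v_1,v_2)\ne0$. Rescale $v$ so that $|v_1|+|v_2|=1$.

If $\Theta'$ is a subframe with at least two alternatives, then $R(\frac34\Theta')$ has commonality $\frac34\exp(\tau v_{\#A})$ on subsets of $\Theta'$, with $\tau>0$. So $R$ determines $v_1,\dots,v_{\#\Theta'}$. The vectors for different frames are therefore initial segments of one sequence, which is determined by the rule.

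By Lemma 2(d), this sequence has the form (1), with a unique pair $(c,\nu)$. Finally, multiplying $(c,\nu)$ by a positive number only rescales $\tau$. Q.E.D.

**Proof of Theorem 6.** A trial produces a nonempty set $E$ with probability $x(E)$, and the empty set with probability $1-|x|$. By (2), its expected score is $bel(Q)$. The scores are independent and lie in $[0,1]$. By Hoeffding's inequality, the average errs by more than $\epsilon$ with probability at most $2e^{-2N\epsilon^2}\le p_0$. Computing $\pi(Q)$ takes linear time, and so does each of the $N$ trials. Q.E.D.
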